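# The Sample Complexity of Nonmonotone Line Search for Convex Stochastic Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the sampled gradient method in which the direction and the Armijo step are computed from the same sample, backtracking always starts from the unit step, and the Armijo condition is relaxed by an additive slack. For smooth convex problems we determine the worst-case number of samples needed to reach expected accuracy $\delta$ with expected total slack $S\in[0,1]$. Sample sizes and slacks may depend on the past, and the output is a prescribed convex combination of the iterates. Suppose that the Armijo parameter is below $1/2$ and the Lipschitz constant is large enough for backtracking to occur. Then this number is of order $\delta^{-5/2}(\delta+S)^{-1/2}$ for noise with bounded variance, and of order $\delta^{-2}(\delta+S)^{-1}$, up to logarithms, for bounded noise. Thus the monotone method needs order $\delta^{-3}$ samples under every sample size schedule. A suitably chosen slack of bounded sum lowers the exponent to $5/2$ in the first case and to the optimal value $2$ in the second.

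*2010 Mathematics Subject Classification.* Primary 90C15; Secondary 90C25, 90C60

*Keywords.* nonmonotone line search, sample average approximation, variable sample size, sample complexity, lower bounds

## 1. Introduction

This paper concerns the problem

$$\min_{x\in\mathbb R^p} f(x),\qquad f(x)=E\,g(x,\omega), \tag{1}$$

where $f$ is accessible only through independent draws of $\omega$. In iteration $i$, a variable sample size method draws $n_i$ points and forms the sample average

$$G_i(x)=\frac1{n_i}\sum_{j=1}^{n_i}g(x,\omega_{i,j}).$$

It then moves along $-h_i$, where $h_i=\nabla G_i(x_i)$. The step $t_i$ is found by backtracking until

$$G_i(x_i-t_ih_i)-G_i(x_i)\le-\alpha t_i\|h_i\|^2+\epsilon_i. \tag{2}$$

We call $\epsilon_i\ge0$ the *slack*. The choice $\epsilon_i=0$ gives the monotone method of Wardi [19]. A positive summable slack gives the nonmonotone rule of Li and Fukushima [11], which was applied to (1) in [9] and by Krejić and Lončar [10]. The latter paper proves convergence with zero upper density for bounded runs. It also argues, with numerical support, that nonmonotonicity should be particularly useful for stochastic problems. The question is whether this advantage can be proved, and how large it can be.

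Existing theory does not show such an advantage. Under interpolation, the nonmonotone rates of Galli, Rauhut and Schmidt [3] have the same order as the monotone rates of Vaswani et al. [16]. Without interpolation, fixed sample sizes give convergence to a neighborhood of the solution [20]. In [1, 7] an additive slack is used to absorb errors in function values.

The main obstacle is that $t_i$ is correlated with the sampling error in $h_i$, so the update is biased; see [13, 16]. For smooth convex problems, the stochastic gradient method with steps tuned to the Lipschitz constant reaches accuracy $\delta$ with $O(\delta^{-2})$ samples [2], and this order is optimal [12]. The known ways to control the correlation change the method. One can use separate samples for the step and the update [5, 16], or damp the steps [6]. Wang, Shanbhag and Xie [17] forbid the steps to increase over long periods, and obtain $O(\delta^{-2})$ for convex problems with a compact feasible set. For nonconvex problems they recently removed the restriction on the periods [18].

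We leave the method unchanged and determine how its sample complexity depends on the expected total slack $S\in[0,1]$. Let $f$ be convex, let the sample gradients be $L$-Lipschitz, and let $\alpha<1/2$ and $L>2(1-\alpha)$. Our main result, Theorem 3.3, states that the worst-case number of samples is of the following order.

| Total slack | Bounded variance | Bounded noise |
|---|---|---|
| $S=0$ (monotone) | $\delta^{-3}$ | $\delta^{-3}$ |
| $0\le S\le1$ | $\delta^{-5/2}(\delta+S)^{-1/2}$ | $\delta^{-2}(\delta+S)^{-1}$, up to logarithms |
| $S=1$ | $\delta^{-5/2}$ | $\delta^{-2}$, up to logarithms |

To our knowledge, this is the first proof that nonmonotonicity improves the exponent in the sample complexity of a stochastic line search. The gain comes from reducing the bias. A slack above the noise level, placed at random or away from the values being tested, makes the accepted step almost independent of the current sample.

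The lower bounds allow sample sizes and slacks to depend arbitrarily on the past. They concern prescribed convex combinations of the iterates, such as the last iterate or the average. For large $L$, the bound for bounded variance also holds for a general class of line searches, including exact line search on $[0,1]$. Finally, we give a convex problem on which the monotone iterates escape to infinity with $n_i=(i+1)^2$, while both of our nonmonotone rules converge almost surely.

Several ingredients have precedents. Lemma 2.1 and the descent inequality (5) are variants of estimates in [18]. Bounding the bias by the probability that two steps differ appears in [17], and reuse of the previous sample is suggested in [16]. Random thresholds stabilize decisions in replicable learning [4], and rare outliers give lower bounds for gradient clipping in [8].

## 2. Preliminaries

Fix $\alpha,\beta\in(0,1)$ and $L,\sigma,D>0$. The following assumptions define the problem classes.

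**Assumption A1.** *Each $g(\cdot,\omega)$ has an $L$-Lipschitz gradient, and $\nabla f=E\nabla g$. The function $f$ is convex and has a minimizer $x^*$ with $\|x_0-x^*\|\le D$.*

**Assumption A2** (bounded variance). *$E\|\nabla g(x,\omega)-\nabla f(x)\|^2\le\sigma^2$ for all $x$.*

**Assumption A3** (bounded noise). *$\|\nabla g(x,\omega)-\nabla f(x)\|\le\sigma$ for all $x$ and $\omega$.*

Clearly A3 implies A2. We write $f^*=f(x^*)$. The letters $c,C$ denote positive constants that depend only on the fixed parameters and may change from line to line.

For a function $F$ with an $L$-Lipschitz gradient, define

$$Q(F,x,t)=F(x-t\nabla F(x))-F(x)+\alpha t\|\nabla F(x)\|^2.$$

Condition (2) reads $Q(G_i,x_i,t_i)\le\epsilon_i$. By the descent lemma, $Q(F,x,t)\le0$ for $0\le t\le2(1-\alpha)/L$. Let $t_{\min}$ be the largest number $\beta^k$, $k\ge0$, in this interval. Backtracking always stops in the finite set $T=\{1,\beta,\dots,t_{\min}\}$.

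**Lemma 2.1.** *Let $F$ and $G$ have $L$-Lipschitz gradients. Put $v=\nabla F(x)$ and*

$$Z=Z(x)=\|(\nabla G-\nabla F)(x)\|+\int_0^1\|(\nabla G-\nabla F)(x-sv)\|\,ds.$$

*Then $Z(\cdot)$ is $C$-Lipschitz, and for all $t\in[0,1]$,*

$$|Q(G,x,t)-Q(F,x,t)|\le CZ(\|v\|+Z), \tag{3}$$

$$F(x-t\nabla G(x))-F(x)\le Q(G,x,t)-\alpha t\|v\|^2+CZ(\|v\|+Z). \tag{4}$$

*Proof.* The Lipschitz property follows from those of $\nabla F$ and $\nabla G$. Let $h=\nabla G(x)$, so that $\|h-v\|\le Z$. The segment from $x-tv$ to $x-th$ has length at most $Z$, and on it both gradients are bounded by $(1+L)(\|v\|+Z)$. Hence $F$ and $G$ each vary on it by at most $(1+L)Z(\|v\|+Z)$. Moreover,

$$|(G-F)(x-tv)-(G-F)(x)|\le Z\|v\|,\qquad \big|\|h\|^2-\|v\|^2\big|\le Z(2\|v\|+Z).$$

This proves (3). To obtain (4), replace $F(x-th)$ by $F(x-tv)$ and apply (3). □

**Lemma 2.2.** *Assume A1. Let $F=f$, let $G$ be an average over $n$ independent sample points, and fix $x$. Under A2, $EZ(x)^2\le4\sigma^2/n$. Under A3,*

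$$P(Z(x)>r)\le3\exp\big(-nr^2/(16\sigma^2)\big).$$

*Proof.* The variable $Z(x)/2$ is an average of norms $\|X\|$, where each $X$ is the error of $\nabla G$ at a deterministic point. Under A2 we have $E\|X\|^2\le\sigma^2/n$, and Jensen's inequality gives the first claim.

Under A3, $X$ is the mean of $n$ independent centered vectors of norm at most $\sigma$. Pinelis's inequality [14, Theorem 3.5] then gives $P(\|X\|\ge r)\le2\exp(-nr^2/(2\sigma^2))$. Integration yields $E\exp(n\|X\|^2/(4\sigma^2))\le3$. The second claim follows from the inequalities of Jensen and Markov. □

## 3. The Nonmonotone Line Search Method

The following is the algorithm of [10] with the sampled gradient as its direction, except that $n_i$ and $\epsilon_i$ need not be fixed in advance.

**Algorithm 3.1.** *Input:* $x_0\in\mathbb R^p$ and $\alpha,\beta\in(0,1)$.

**Step 0.** Set $i=0$.

**Step 1.** Choose an integer $n_i\ge1$ and a slack $\epsilon_i\ge0$. They may depend on all previous iterations and on independent auxiliary randomness.

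**Step 2.** Draw $n_i$ new independent sample points, form $G_i$, and set $h_i=\nabla G_i(x_i)$.

**Step 3.** Let $t_i$ be the largest number $\beta^k$, $k\ge0$, that satisfies (2). Set $x_{i+1}=x_i-t_ih_i$, increase $i$ by one, and return to Step 1.

**Definition 3.2.** *A strategy consists of a rule for Step 1, a deterministic number $K$ of iterations, and an output $\hat x$ that is a convex combination of $x_0,\dots,x_K$ with deterministic weights. Let $N_{\rm var}(\delta,S)$ be the infimum of the numbers $N$ for which some strategy satisfies*

$$Ef(\hat x)-f^*\le\delta,\qquad E\sum_{i<K}\epsilon_i\le S,\qquad E\sum_{i<K}n_i\le N$$

*on every problem, in every dimension, for which A1 and A2 hold. Define $N_{\rm bd}(\delta,S)$ in the same way with A3 in place of A2.*

**Theorem 3.3.** *Let $\alpha<1/2$ and $L>2(1-\alpha)$. There is $\delta_0>0$ such that, for $0<\delta\le\delta_0$ and $0\le S\le1$,*

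$$\frac{c}{\delta^{5/2}(\delta+S)^{1/2}}\le N_{\rm var}(\delta,S)\le\frac{C}{\delta^{5/2}(\delta+S)^{1/2}},$$

$$\frac{c}{\delta^{2}(\delta+S)}\le N_{\rm bd}(\delta,S)\le\frac{C\log^3(1/\delta)}{\delta^{2}(\delta+S)}.$$

*For $S\le\delta$ the logarithmic factor can be omitted.*

The condition on $L$ excludes only the case in which the unit step is always accepted. We prove the upper bounds in this section, for all $\alpha\in(0,1)$ and $L>0$. The lower bounds are proved in Section 4.

In the rest of this section the sample sizes are deterministic. Let $\mathcal F_i$ be the $\sigma$-algebra generated by iterations $0,\dots,i-1$. Let $Z_i(\cdot)$ be the function of Lemma 2.1 for $F=f$ and $G=G_i$. Put

$$v_i=\nabla f(x_i),\qquad e_i=h_i-v_i,\qquad \bar x_K=\frac1K\sum_{i<K}x_i,$$

and define nonnegative numbers $a_i,\gamma_i,R_i,b_i$ by

$$a_i=Ef(x_i)-f^*,\quad \gamma_i^2=E\|v_i\|^2,\quad R_i^2=E\|x_i-x^*\|^2,\quad b_i^2=E\big\|E(t_ie_i\mid\mathcal F_i)\big\|^2.$$

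They are finite, since $\|x_{i+1}-x^*\|\le(1+L)\|x_i-x^*\|+\|e_i\|$. The number $b_i$ measures the bias of the update, and $b_i\le\sigma/\sqrt{n_i}$ always holds. By convexity, $Ef(\bar x_K)-f^*\le K^{-1}\sum_{i<K}a_i$.

**Lemma 3.4.** *Assume A1 and A2. Then*

$$a_{i+1}\le a_i-c\gamma_i^2+E\epsilon_i+C/n_i. \tag{5}$$

*For $0\le j<K$, with all sums taken over $j\le i<K$,*

$$\max_{j\le i\le K}R_i^2+\sum a_i\le C\Big(R_j^2+\sum(E\epsilon_i+1/n_i)+\big(\textstyle\sum b_i\big)^2\Big). \tag{6}$$

*If $\sum_{i\ge0}(E\epsilon_i+1/n_i+b_i)<\infty$, then $x_i$ converges almost surely to a minimizer.*

*Proof.* Inequality (5) follows from (4), Young's inequality, $t_i\ge t_{\min}$ and Lemma 2.2. Since $a_j\le LR_j^2/2$, it implies

$$\sum\gamma_i^2\le C\Big(R_j^2+\sum(E\epsilon_i+1/n_i)\Big).$$

Convexity and $t_{\min}\le t_i\le1$ give

$$\begin{aligned}E(\|x_{i+1}-x^*\|^2\mid\mathcal F_i)\le{}&\|x_i-x^*\|^2-2t_{\min}(f(x_i)-f^*)\\&+2\|E(t_ie_i\mid\mathcal F_i)\|\,\|x_i-x^*\|+2\|v_i\|^2+2\sigma^2/n_i.\end{aligned} \tag{7}$$

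Let $R=\max_{j\le i\le K}R_i$. Taking expectations and summing, we obtain for $j\le k\le K$

$$R_k^2+2t_{\min}\sum_{i=j}^{k-1}a_i\le R_j^2+2R\sum b_i+2\sum(\gamma_i^2+\sigma^2/n_i).$$

Now $2R\sum b_i\le R^2/2+2(\sum b_i)^2$, and (6) follows.

Suppose the infinite series converges. Then $R_i$ is bounded and $\sum a_i<\infty$, so $f(x_i)\to f^*$ almost surely. The last three terms in (7) have summable expectations. By the almost supermartingale convergence theorem [15], $\|x_i-x^*\|$ converges almost surely. The same argument applies to any minimizer in place of $x^*$.

Almost surely, therefore, the distance from $x_i$ to each point of a countable dense set of minimizers converges. By density this holds for every minimizer. The bounded sequence $x_i$ has a minimizer as an accumulation point, so it converges to that point. □

Our first rule draws the slack at random.

**Rule I.** Given deterministic numbers $s_i>0$, set $\epsilon_i=s_iU_i$. The variables $U_i$ are uniform on $(0,1)$, independent of each other and of the samples.

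**Theorem 3.5.** *Assume A1 and A2, and use Rule I.*

*(a) Let $s_i=n_i^{-2/3}$ and $\sum n_i^{-2/3}<\infty$. Then $x_i$ converges almost surely to a minimizer, and $Ef(\bar x_K)-f^*=O(1/K)$.*

*(b) Let $1/K\le S\le1$, $s_i=S/K$ and $n_i=\lceil K^{3/2}S^{-1/2}\rceil$. Then $\sum_{i<K}\epsilon_i\le S$ and $Ef(\bar x_K)-f^*\le C/K$.*

*Proof.* Let $t_i'$ be the largest $t\in T$ with $Q(f,x_i,t)\le\epsilon_i$. It depends only on $x_i$ and $U_i$, so $E(t_i'e_i\mid\mathcal F_i)=0$.

If $t_i\ne t_i'$, then $\epsilon_i$ lies between $Q(f,x_i,t)$ and $Q(G_i,x_i,t)$ for some $t\in T$. Write $Z=Z_i(x_i)$ and condition on $\mathcal F_i$ and the current sample. By (3), the probability of this event is at most

$$\min\Big\{1,\frac{CZ(\|v_i\|+Z)}{s_i}\Big\}\le\frac{CZ(\|v_i\|+\sqrt{s_i})}{s_i}.$$

Here we used $\min\{1,z^2\}\le z$ for $z\ge0$. Since $\|e_i\|\le Z$, Lemma 2.2 yields

$$b_i\le\frac{C(\gamma_i+\sqrt{s_i})}{n_is_i}. \tag{8}$$

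(a) By (5), $\sum\gamma_i^2<\infty$. By (8),

$$b_i\le C(n_i^{-1/3}\gamma_i+n_i^{-2/3})\le C(\gamma_i^2+n_i^{-2/3}).$$

Thus Lemma 3.4 applies.

(b) The common sample size $n$ satisfies $n\ge S^{-2}$, $K/n\le S$ and $ns_i\ge\sqrt{KS}$. Let $J=\lceil1/S\rceil\le K$. The bound $b_i\le\sigma/\sqrt n$ gives $\sum_{i<J}b_i\le2\sigma$. Applying (6) to the first $J$ iterations, we get

$$\max_{i\le J}R_i^2+\sum_{i<J}a_i\le C.$$

Hence there is an index $j<J$ with $a_j\le CS$.

Summing (5) from $j$ gives $\sum_{i=j}^{K-1}\gamma_i^2\le CS$. By (8) and the Cauchy–Schwarz inequality, $\sum_{i=j}^{K-1}b_i\le C$. A second application of (6), starting from $j$, shows that $\sum_{i<K}a_i\le C$. □

With bounded noise, the previous sample predicts accurately which values will be tested in Step 3. The second rule keeps the slack away from those values.

**Rule II.** Put $\nu_0=n_0$, $\nu_i=\min\{n_{i-1},n_i\}$ for $i\ge1$, and $r_i=\nu_i^{-1/2}\log(1+\nu_i)$. Set $\epsilon_0=0$. For $i\ge1$, let

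$$w_i=r_i\big(\|\nabla G_{i-1}(x_i)\|+r_i\big).$$

Compute $Q(G_{i-1},x_i,\beta^k)$ for $k=0,1,\dots$, up to and including the first nonpositive value. Let $\epsilon_i$ be the smallest point of $[w_i,2w_i]$ whose distance from the set of computed values is maximal.

This rule draws no new sample points. It costs one additional gradient and one additional line search on the previous sample.

**Theorem 3.6.** *Assume A1 and A3, and use Rule II.*

*(a) Let $\sum n_i^{-1}\log^2(1+n_i)<\infty$. Then $\sum E\epsilon_i<\infty$, $x_i$ converges almost surely to a minimizer, and $Ef(\bar x_K)-f^*=O(1/K)$.*

*(b) Let $K\ge3$ and $1/K\le S\le1$. There is a constant sample size $n\le CKS^{-1}\log^3K$, independent of the problem, for which $E\sum_{i<K}\epsilon_i\le S$ and $Ef(\bar x_K)-f^*\le C/K$.*

*Proof.* Let $i\ge1$. At most $|T|$ values are computed in Rule II, so each is at distance at least $w_i/(2|T|)$ from $\epsilon_i$. Let $t_i'$ be the largest $t\in T$ with $Q(G_{i-1},x_i,t)\le\epsilon_i$. This step is $\mathcal F_i$-measurable, and it is determined by the computed values.

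Put $Y_i=\max\{Z_{i-1}(x_i),Z_i(x_i)\}$. Two applications of (3) give

$$|Q(G_i,x_i,t)-Q(G_{i-1},x_i,t)|\le CY_i\big(\|\nabla G_{i-1}(x_i)\|+Y_i\big),\qquad t\in T.$$

For a small constant $c_1>0$, the inequality $Y_i\le c_1r_i$ makes the right side smaller than $w_i/(2|T|)$. In that case $t_i=t_i'$.

The point $x_i$ depends on $G_{i-1}$, so Lemma 2.2 cannot be applied to $Z_{i-1}(x_i)$ directly. However, $x_i$ is within $\|e_{i-1}\|$ of one of the $\mathcal F_{i-1}$-measurable points $x_{i-1}-tv_{i-1}$, $t\in T$. Since $Z_{i-1}$ is Lipschitz,

$$Z_{i-1}(x_i)\le\max_{t\in T}Z_{i-1}(x_{i-1}-tv_{i-1})+CZ_{i-1}(x_{i-1}).$$

Lemma 2.2 and a union bound now give

$$P(Y_i>c_1r_i)\le C\exp(-c\log^2(1+\nu_i))\le C\nu_i^{-2}.$$

We have $E(t_i'e_i\mid\mathcal F_i)=0$, and by A3 all gradient errors are at most $\sigma$. It follows that $b_i\le\sigma P(Y_i>c_1r_i)^{1/2}$ and $E\|\nabla G_{i-1}(x_i)\|\le\gamma_i+Cr_i$. Hence

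$$b_i\le Cr_i^2,\qquad E\epsilon_i\le2r_i\gamma_i+Cr_i^2\qquad(i\ge1). \tag{9}$$

Also $b_0\le\sigma$. Inserting (9) into (5) and using Young's inequality, we get

$$a_{i+1}\le a_i-c\gamma_i^2+Cr_i^2\qquad(i\ge0). \tag{10}$$

(a) Here $\sum r_i^2<\infty$. So (10) gives $\sum\gamma_i^2<\infty$, and (9) shows that Lemma 3.4 applies.

(b) Let $A\ge1$ be a constant to be chosen. Take the smallest $n$ for which $r=n^{-1/2}\log(1+n)$ satisfies

$$r^2\le\frac{S}{AK\log K}.$$

Since $1/S\le K$, this $n$ is at most a constant, depending on $A$, times $KS^{-1}\log^3K$. As $Kr^2\le1$, relations (6), (9) and (10) give $\sum_{i<K}a_i\le C$, with $C$ independent of $A$.

Multiply (10) by $i+1$ and sum over $i<K$. This gives

$$\sum_{i<K}(i+1)\gamma_i^2\le C\Big(\sum_{i<K}a_i+K^2r^2\Big)\le C(1+K^2r^2).$$

By the Cauchy–Schwarz inequality, $\sum_{i<K}\gamma_i\le C\sqrt{\log K}\,(1+Kr)$. Therefore (9) and $1/K\le S$ yield

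$$E\sum_{i<K}\epsilon_i\le C\sqrt{\log K}\,(r+Kr^2)\le CS/\sqrt A.$$

This is at most $S$ when $A$ is large. □

The rules in Theorems 3.5(a) and 3.6(a) do not use $L$, $\sigma$ or $D$.

*Proof of the upper bounds in Theorem 3.3.* Take $K=\lceil C/\delta\rceil$ with $C$ large, and output $\bar x_K$. If $S>\delta$, apply Theorems 3.5(b) and 3.6(b). If $S\le\delta$, take $\epsilon_i=0$ and $n_i=K^2$. Then $\sum_{i<K}b_i\le\sigma$, and (6) gives accuracy $\delta$ with $K^3$ samples. □

## 4. Lower Bounds

All lower bounds use one family of problems in the plane. It has a nearly flat direction $u$, and a direction $y$ in which the curvature is large on one side of zero and small on the other. The line search shortens the steps that the noise directs toward the steep side. The same noise acts on $u$, and so $u$ drifts away from the solution.

Let $0<\mu\le1/2$, $1\le\lambda\le L$, $0<\kappa\le1$ and $0\le m\le D$. Write $y_\pm=\max\{\pm y,0\}$ and define

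$$\varphi_0(y)=\tfrac12(\lambda y_+^2+\mu y_-^2),\qquad \psi(u)=m\big(\sqrt{D^2+u^2}-D\big).$$

If $m=0$, put $\varphi=\varphi_0$. If $m>0$, take a $C^\infty$ function $\varphi$ with $\varphi(0)=\varphi'(0)=0$ and $\mu\le\varphi''\le\lambda$, such that $\varphi''=\mu$ on $(-\infty,0]$ and $\varphi''=\lambda$ on $[m/\lambda,\infty)$. In both cases $|\varphi'-\varphi_0'|\le m$ and $|\psi'|\le m$.

For $x=(u,y)$ and a symmetric real random variable $\omega$, let

$$g(x,\omega)=\psi(u)+\varphi(y)+\omega(\kappa u+y),\qquad x_0=(-D,0). \tag{11}$$

Then A1 holds with $x^*=0$ and $f^*=0$. Put $\sigma_0=\sigma/2$. Assumption A2 holds if $E\omega^2\le\sigma_0^2$, and A3 holds if $|\omega|\le\sigma_0$.

Let $\xi_i$ be the mean of the $i$th sample. Let $E_i$ denote expectation conditional on the past and on $n_i,\epsilon_i$. The constants in this section do not depend on $m$, $\delta$, $S$ or the strategy.

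Three facts about (11) will be used. First, for any step $t_i\in[t_{\min},1]$,

$$u_{i+1}\le u_i+m-\kappa t_i\xi_i. \tag{12}$$

Second, let $V(y)=y_-+2\lambda y_+$ and $\rho=1-\mu t_{\min}\in[1/2,1)$. Then $V(y-t\varphi_0'(y))\le\rho V(y)$ for $t\in[t_{\min},1]$. Indeed, if the step does not cross zero, $y$ is multiplied by a number in $[0,\rho]$. If it does, then $y>0$ and the new value of $V$ is at most $\lambda y=V(y)/2$. Since $V$ is $2\lambda$-Lipschitz, the numbers $V_i=V(y_i)\ge|y_i|$ satisfy

$$V_{i+1}\le\rho V_i+2\lambda(|\xi_i|+m),\qquad V_0=0. \tag{13}$$

Third, take $m=10\delta/D$. Since $f(x)\ge\psi(u)$ and $\psi(D/2)>mD/10$, Jensen's inequality shows that

$$Eu_k\le-D/2\ \text{ for all }k\le K\quad\Longrightarrow\quad Ef(\hat x)-f^*>\delta. \tag{14}$$

The first lower bound is not specific to backtracking, so we introduce a wider class of step rules.

**Definition 4.1.** *Let $\theta\in(0,1/2]$ and $t_{\min}\in(0,1]$. A replacement for the choice of $t_i$ in Step 3 is a $\theta$-line search if, whenever $G_i$ is convex, it has the following properties:*

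*(i) $t_{\min}\le t_i\le1$ and $G_i(x_{i+1})\le G_i(x_i)+\epsilon_i$;*

*(ii) $t_i\ge\theta$ whenever $G_i(x_i-h_i)\le G_i(x_i)-(1-\theta)\|h_i\|^2$.*

Property (ii) only forbids a very short step when the unit step gives nearly the full linear decrease. The Armijo rule with any $\alpha\in(0,1)$ qualifies, with $\theta=\min\{1/2,1-\alpha\}$. Exact minimization over $[0,1]$ qualifies with $\theta=1/2$ and $t_{\min}=\min\{1,1/L\}$, because $G_i(x_i-th_i)\ge G_i(x_i)-t\|h_i\|^2$.

We consider two settings, and fix the parameters of (11) in each.

**Setting A.** The method is Algorithm 3.1, with $\alpha<1/2$ and $L>2(1-\alpha)$. Since $4\alpha(1-\alpha)<1$, we can choose $\lambda,\kappa,\mu$ with

$$2(1-\alpha)(1+\kappa^2)<\lambda<\min\{L,1/(2\alpha)\},\qquad \mu<1/\lambda-2\alpha. \tag{15}$$

**Setting B.** The method uses a $\theta$-line search, and $L\ge12/\theta$. We choose $\kappa=1$, $\mu=\theta$ and $\lambda=12/\theta$. Constants may now also depend on $\theta$ and $t_{\min}$.

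**Lemma 4.2.** *Let $z_i=|y_i|+m+\sqrt{\epsilon_i}$. In both settings there are constants $C_0\ge1$ and $0<t_-<t_+\le1$ such that*

$$\xi_i>C_0z_i\ \Longrightarrow\ t_i\ge t_+,\qquad\qquad \xi_i<-C_0z_i\ \Longrightarrow\ t_i\le t_-. \tag{16}$$

*In Setting A there is also a constant $C_1$ such that*

$$t_i\xi_i\ge\xi_i-C_1m+(1-\beta)|\xi_i|\,\mathbf 1\{\xi_i<-C_0z_i\}. \tag{17}$$

*Proof.* We omit the index $i$. Let $H(x)=\varphi_0(y)+\xi(\kappa u+y)$, so that $\|\nabla G-\nabla H\|\le2m$ everywhere. Put $\ell=|y|+m$. For every $x'$, the vector $\nabla G(x+x')$ is within $C\ell$ of $\nabla H(x')$. In particular, $h=\xi(\kappa,1)+O(\ell)$. Thus, uniformly in $t\in[0,1]$,

$$\begin{aligned}G(x-th)-G(x)&=\xi^2\big(\lambda_\xi t^2/2-(1+\kappa^2)t\big)+O(\ell|\xi|+\ell^2),\\ \|h\|^2&=(1+\kappa^2)\xi^2+O(\ell|\xi|+\ell^2),\end{aligned}$$

where $\lambda_\xi=\mu$ for $\xi>0$ and $\lambda_\xi=\lambda$ for $\xi<0$. If $|\xi|>C_0z$ with $C_0$ large, the error terms and $\epsilon$ are arbitrarily small multiples of $\xi^2$.

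In Setting A, the coefficient of $\xi^2$ in $Q(G,x,1)$ is $\lambda_\xi/2-(1-\alpha)(1+\kappa^2)$. It is negative for $\xi>0$, and positive for $\xi<0$ by (15). So (16) holds with $t_+=1$ and $t_-=\beta$.

In Setting B with $\xi>0$, the coefficient of $\xi^2$ in $G(x-h)-G(x)+(1-\theta)\|h\|^2$ is $-3\theta/2$. Property (ii) then gives $t\ge\theta$. For $\xi<0$ and $t\ge\theta/2$ we have $\lambda t^2/2-2t\ge\theta/2$, which is incompatible with property (i). So (16) holds with $t_+=\theta$ and $t_-=\theta/2$.

It remains to prove (17). Let $\xi\ge0$ and write $\nabla H(x)=(\kappa\xi,j)$, where $j=\varphi_0'(y)+\xi$. Taylor's formula gives

$$Q(H,x,1)=-(1-\alpha)\|\nabla H(x)\|^2+j^2\int_0^1(1-s)\varphi_0''(y-sj)\,ds.$$

If $y\le0$, then $y-j\le0$ as well, and the last term equals $\mu j^2/2$. If $y>0$, then $j\ge\lambda y$, so $y-sj$ is positive only for $s<1/\lambda$. The integral is then at most

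$$\frac\mu2+\lambda\int_0^{1/\lambda}(1-s)\,ds=\frac\mu2+1-\frac1{2\lambda}<1-\alpha,$$

by (15). In both cases $Q(H,x,1)\le-c\|\nabla H(x)\|^2$. Applying (3) with $F=H$ and $Z\le4m$, we find

$$Q(G,x,1)\le-c\|\nabla H(x)\|^2+Cm(\|\nabla H(x)\|+m).$$

Since $\|\nabla H(x)\|\ge\kappa\xi$, the unit step is accepted whenever $\xi\ge C_1m$, for a suitable $C_1$.

Hence $(t-1)\xi\ge-C_1m$ for $\xi\ge0$. For $\xi<0$ we have $(t-1)\xi\ge0$, and by (16) this quantity is at least $(1-\beta)|\xi|$ if $\xi<-C_0z$. This proves (17). □

In the next two theorems, $N=E\sum_{i<K}n_i$, and $S\ge0$ is any bound on $E\sum_{i<K}\epsilon_i$.

**Theorem 4.3.** *In Setting A or B, for every sufficiently small $\delta$, there is a $C^\infty$ problem in $\mathbb R^2$ satisfying A1 and A2 on which every strategy with $Ef(\hat x)-f^*\le\delta$ has*

$$N\ge c\,\delta^{-5/2}(\delta+S)^{-1/2}.$$

*Proof.* Put

$$m=\frac{10\delta}D,\qquad \Delta=\frac{t_+-t_-}4,\qquad \eta=\frac{2m}{\kappa\Delta}\ge m,\qquad B=\frac{\sigma_0^2}\eta,\qquad q=\frac{\eta^2}{\sigma_0^2}.$$

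For small $\delta$ we have $q\le1$. Let $\omega$ take the values $\pm B$ with probability $q/2$ each, and the value $0$ otherwise. Then $E\omega^2=\sigma_0^2$ and $E|\omega|=\eta$. Hence $E_i|\xi_i|\le\eta$, and (13) gives $E|y_i|\le C\eta$.

For a small constant $a\in(0,1/(4C_0)]$, define

$$\zeta=\sqrt{\eta(\eta+S)},\qquad \bar n=aB/\zeta,\qquad \tau=\zeta/(4aC_0).$$

Then $q\bar n\le a$ and $m\le\tau$. Call iteration $i$ *good* if $n_i\le\bar n$, $|y_i|\le\tau$ and $\epsilon_i\le\tau^2$. Whether it is good is determined before the sample is drawn.

The variable $\xi_i$ is an integer multiple of $B/n_i$. In a good iteration, therefore, $\xi_i\ne0$ implies $|\xi_i|\ge B/\bar n=4C_0\tau>C_0z_i$. By (16) and symmetry,

$$E_i(t_i\xi_i)\ge4\Delta\,E_i(\xi_i)_+\ge4\Delta\cdot\frac B{n_i}\cdot\frac{n_iq}2(1-q)^{n_i-1}\ge\Delta\eta.$$

In any other iteration, $E_i(t_i\xi_i)\ge-\eta$.

By Markov's inequality, $P(|y_i|>\tau)\le Ca$, which is at most $\Delta/4$ for small $a$. Applying Markov's inequality to $n_i$ and $\epsilon_i$ as well, we obtain

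$$E(t_i\xi_i)\ge\frac{\Delta\eta}2-2\eta\Big(\frac{En_i}{\bar n}+\frac{E\epsilon_i}{\tau^2}\Big).$$

Since $\kappa\Delta\eta/2=m$, summing (12) gives, for all $k\le K$,

$$Eu_k\le-D+\frac{2\eta N}{\bar n}+\frac{2\eta S}{\tau^2}\le-D+\frac{2\eta N}{\bar n}+32a^2C_0^2.$$

Fix $a$ so small that the last term is at most $D/4$. By (14), accuracy $\delta$ requires

$$N>\frac{D\bar n}{8\eta}=\frac{aD\sigma_0^2}{8\,\eta^{5/2}(\eta+S)^{1/2}}.$$

As $\eta$ is a constant multiple of $\delta$, the claim follows. □

For the remaining results we work in Setting A with one fixed bounded noise distribution. Put

$$M_0=\frac{8\lambda}{1-\rho},\qquad M=C_0(M_0+2),\qquad q=\frac1{4M^2}.$$

Let $\omega$ take the values $\pm\sigma_0$ with probability $q/2$ each, and the value $0$ otherwise. The conditional standard deviation of $\xi_i$ is $d_i=\sigma_0\sqrt{q/n_i}$.

Since $Md_i<\sigma_0$, the event $\xi_i<-Md_i$ has positive probability for every sample size. By the central limit theorem, this probability has a positive limit as the sample size grows. It is therefore always at least some constant $\pi_0>0$. From (17) we get

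$$E_i(t_i\xi_i)\ge-C_1m+(1-\beta)M\pi_0\,d_i\,\mathbf 1\{C_0z_i\le Md_i\}. \tag{18}$$

**Theorem 4.4.** *In Setting A, for every sufficiently small $\delta$, there is a $C^\infty$ problem in $\mathbb R^2$ satisfying A1 and A3 on which every strategy with $Ef(\hat x)-f^*\le\delta$ has*

$$N\ge c\,\delta^{-2}(\delta+S)^{-1}.$$

*Proof.* Let $m=10\delta/D$. For a large constant $A\ge1$, define

$$\bar d=\sqrt{Am(m+S)}\ge m,\qquad d_i'=\max\{d_i,\bar d\},\qquad W_i=\bar d\log(1+V_i/\bar d).$$

By (13) and Jensen's inequality,

$$E_iW_{i+1}\le\bar d\log\big(1+(\rho V_i+4\lambda d_i')/\bar d\big).$$

Thus $E_iW_{i+1}-W_i\le4\lambda d_i'$ in every iteration. If $V_i\ge M_0d_i'$, then $V_i\ge\bar d$ and $\rho V_i+4\lambda d_i'\le(1+\rho)V_i/2$. In that case

$$E_iW_{i+1}-W_i\le-c_0\bar d,\qquad\text{where } c_0=\log\frac4{3+\rho}>0.$$

Define $\chi$ by $\chi c_0\bar d=(C_1+1/\kappa)m$. Then $\chi\le C/\sqrt A$, so for large $A$ we have $\chi(4\lambda+c_0)\le(1-\beta)M\pi_0$. Put

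$$X_i=t_i\xi_i+\chi(W_i-W_{i+1}).$$

We claim that

$$E_iX_i+C_1m\ge\chi\bar d\Big[c_0-(c_0+4\lambda)\Big(\frac{\bar d^2}{d_i^2}+\frac{\epsilon_i}{\bar d^2}\Big)\Big]. \tag{19}$$

If $V_i\ge M_0d_i'$, the left side is at least $\chi c_0\bar d$ by (18). Suppose now that $V_i<M_0d_i'$. There are three cases.

- If $d_i\ge\bar d$ and $\epsilon_i\le d_i^2$, then $C_0z_i\le Md_i$. By (18), the left side is at least $((1-\beta)M\pi_0-4\lambda\chi)d_i\ge\chi c_0\bar d$.
- If $d_i\ge\bar d$ and $\epsilon_i>d_i^2$, the left side is at least $-4\lambda\chi d_i\ge-4\lambda\chi\epsilon_i/\bar d$, and $\epsilon_i/\bar d^2>1$.
- If $d_i<\bar d$, the left side is at least $-4\lambda\chi\bar d$, and $\bar d^2/d_i^2>1$.

In each case (19) holds. Consequently,

$$E_iX_i\ge m/\kappa-Cm\big(\bar d^2n_i+\epsilon_i/\bar d^2\big),$$

with $C$ independent of $A$. Since $W_0=0$ and $W_k\ge0$, we have $\sum_{i<k}t_i\xi_i\ge\sum_{i<k}X_i$. Summing (12) gives, for all $k\le K$,

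$$Eu_k\le-D+CAm^2(m+S)N+C/A.$$

Fix $A$ so large that also $C/A\le D/4$. By (14), accuracy $\delta$ requires $N\ge c\,m^{-2}(m+S)^{-1}$. □

Theorems 4.3 and 4.4 complete the proof of Theorem 3.3. The advantage of the two slack rules is also visible on a single problem, in the behavior of almost every run.

**Proposition 4.5.** *In Setting A, there is a convex piecewise quadratic problem in $\mathbb R^2$, satisfying A1 and A3, with the following property. For all deterministic sequences $n_i$ and $\epsilon_i$ with $\sum n_i^{-1/2}=\infty$ and $n_i\epsilon_i\to0$, we have $\|x_i\|\to\infty$ almost surely.*

*Proof.* Take $m=0$ and the noise used in (18). Put $\chi=(1-\beta)M\pi_0/(4\lambda)$ and

$$X_i=t_i\xi_i+\chi\big((1-\rho)V_i-2\lambda|\xi_i|\big).$$

By (13), $\sum_{i<k}t_i\xi_i\ge\sum_{i<k}X_i$.

For all large $i$ we have $\epsilon_i\le d_i^2$. If $V_i\ge M_0d_i$, then $(1-\rho)V_i\ge8\lambda d_i$. Otherwise the indicator in (18) equals one. In either case $E_iX_i\ge2\lambda\chi d_i$.

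The conditional variance of $X_i$ is at most $Cd_i^2\le Cd_i$, and $\sum_id_i/(d_0+\dots+d_i)^2<\infty$. The martingale convergence theorem and Kronecker's lemma give

$$\sum_{i<k}(X_i-E_iX_i)=o\Big(\sum_{i<k}d_i\Big)\quad\text{almost surely}.$$

As $\sum d_i=\infty$, inequality (12) shows that $u_k\to-\infty$ almost surely. □

For example, take $n_i=(i+1)^2$. On this problem the iterates escape to infinity under the monotone rule, and also under the slack $\epsilon_i=2^{-i}$ used in the experiments of [10]. With the same sample sizes, the rules of Theorems 3.5(a) and 3.6(a) converge almost surely to a minimizer. Summability of the slack is therefore not enough to obtain the gain, which depends on how the slack is scaled against the sample size.
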